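# Measuring the Parsimony of Higher Order Sequence Features in Every Moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interpreting a model of peptide binding requires choosing among its many decompositions into sequence features. Dai, Huisman, Birnbaum and Gifford showed that the canonical decomposition is the most parsimonious when impact is measured by variance. However, variance says little about the rare sequences that bind most strongly. In this work we determine how far the canonical decomposition can be from optimal when impact is measured by a $p$th moment, for every $1<p<\infty$, every alphabet and every background distribution of symbols. For $p\ne2$ and outside one critical case, the optimal loss at order $k$ is $r^{-k}k^{-1/2}$ up to constant factors, where $r$ is given by an explicit one variable formula. In the critical case we show that the power of $k$ changes to $-3/8$, with upper and lower bounds that differ by a factor of $(\ln k)^{1/8}$. These results sharpen the bounds given by optimal hypercontractivity, and identify the optimal base in the theorem of Bourgain and Kwapień on Hoeffding projections.

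## 1 Introduction

Models of peptide MHC binding are often interpreted by splitting them into effects of single residues, pairs of residues, and larger groups. The same model can be split in many ways, so a useful interpretation should attribute to higher orders only what lower orders cannot explain. Dai et al. [6, Theorem 3] proved that their canonical decomposition does this optimally when sequences are uniform and effects are measured by variance. This decomposition coincides with that of Hoeffding [9], whose $L^2$ theory has also been developed for dependent categorical inputs [8].

Higher moments are more sensitive to exceptional sequences, and lower moments are more robust to them. For these measures, parsimony is governed by the $L^p$ norm of the $k$th Hoeffding projection. Two kinds of bound are known for $p>2$. Bourgain [4] proved a bound exponential in $k$ on every product space, and Kwapień [12] reduced its base to $O(p/\ln p)$ (see also [18]). On a fixed alphabet there is also the bound $\sigma^{-k}$, where $\sigma$ is the optimal hypercontractive constant of Bonami [3], Oleszkiewicz [15] and Wolff [21] (see [5] for recent work on such constants). For two equally likely symbols more is available. The complex noise parameters that give $L^p$ contractions are known [20, 10], and norms of Hermite polynomials supply lower bounds [13]. For other alphabets, to our knowledge, even the correct exponential rate has not been determined.

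In this work we determine this rate, together with the power of $k$ that accompanies it. We find a phase transition. Hypercontractivity gives the correct rate on one side and loses an exponential factor on the other, while on the boundary the power of $k$ changes. The main new ingredient is a sharp inequality for complex valued functions of a single position. Passing from such inequalities to projections by contour integration is an established technique [16, 7].

## 2 Measuring the Parsimony of a Decomposition

### 2.1 Preliminaries

Let $\Sigma$ be a finite alphabet with at least two symbols, and let $\mu$ be a distribution on $\Sigma$ with full support. The random sequence $S\in\Sigma^n$ has independent entries with law $\mu$, and $\|f\|_p=E[|f(S)|^p]^{1/p}$. The setting of [6] is that of uniform $\mu$. We write $p'=p/(p-1)$. Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $p$ and $\mu$ unless stated otherwise.

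We use the vocabulary of [6]. A sequence feature of order $k$ is the indicator that $k$ given positions carry given symbols. A decomposition $D$ of $f:\Sigma^n\to\mathbb R$ expresses $f$ as a linear combination of features. We write $f_{D[k]}$, $f_{D[\ge k]}$ and $f_{D[>k]}$ for the sums of its terms of the indicated orders.

The canonical decomposition $C$ gives a feature $q$ the coefficient $E[f(S)\mid q(S)=1]$, less the coefficients of all features obtained from $q$ by dropping positions. Let $E_i$ average over position $i$. Möbius inversion gives

$$f_{C[k]}=P_kf,\qquad P_k=\sum_{|X|=k}\ \prod_{i\in X}(I-E_i)\prod_{i\notin X}E_i. \tag{1}$$

The $P_k$ are mutually orthogonal projections in $L^2$ that sum to $I$, and $P_k$ annihilates every feature of order less than $k$.

### 2.2 Converting Parsimony to an Operator Norm

**Definition 1.** The parsimony constants $\Lambda_k=\Lambda_k(p,\mu)$ and $\Gamma_k=\Gamma_k(p,\mu)$ are the least numbers such that

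$$\|f_{C[k]}\|_p\le\Lambda_k\|f_{D[\ge k]}\|_p,\qquad \|f_{C[>k]}\|_p\le\Gamma_k\|f_{D[>k]}\|_p \tag{2}$$

for every $n$, every $f$ and every decomposition $D$ of $f$.

Constants can be moved freely into order zero, so for $k\geq1$ the inequalities (2) also hold with centered moments on the right.

Let $P_{>k}=\sum_{j>k}P_j$. We have $f_{C[k]}=P_kf_{D[\ge k]}$ and $f_{C[>k]}=P_{>k}f_{D[>k]}$. Since any function can be written with features of order $n$ alone,

$$\Lambda_k=\sup_n\|P_k\|_{p\to p},\qquad \Gamma_k=\sup_n\|P_{>k}\|_{p\to p}. \tag{3}$$

At $p=2$ both constants equal 1, which is the parsimony theorem of [6]. Indeed, suppose $k\ge1$ is the highest order at which the components of $C$ and $D$ differ by more than a constant. Then $f_{C[k]}$ is an orthogonal projection of $f_{D[k]}$, so it has strictly smaller variance.

The projections are self-adjoint, so $p$ and $p'$ have the same parsimony constants. We therefore assume $p>2$ from now on.

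## 3 Determining the Parsimony Constants from the Alphabet

### 3.1 The Rarest Symbol Determines the Exponential Rate

Let $\alpha$ be the smallest probability of a symbol. Set $\beta=1-\alpha$, $\kappa=\alpha/\beta$ and $x_c=2/(1-\kappa)$, with $x_c=\infty$ if $\kappa=1$. For $0\le t\le1/\kappa$ and $x\ge0$, define

$$N(t)=\alpha(1+t)^p+\beta(1-\kappa t)^p,\qquad m(x)=\begin{cases}(1+\kappa x^2)^{p/2},&x\le x_c,\\ \alpha(x-1)^p+\beta(1+\kappa x)^p,&x\ge x_c.\end{cases}$$

The function $m$ is continuous and strictly increasing. Our rate is

$$r=r(p,\mu)=\inf_{0<t\le1/\kappa}\frac{t}{m^{-1}(N(t))}. \tag{4}$$

Equivalently, $r$ is the largest number with $N(t)\le m(t/r)$ on $(0,1/\kappa]$. We compare it with the hypercontractive constant $\sigma$ by means of a parameter $\chi$:

$$\sigma^2=\frac{\kappa^{-1/p}-\kappa^{1/p}}{\kappa^{-1/p'}-\kappa^{1/p'}},\qquad \chi=\kappa+\kappa^{1/p}+\kappa^{1/p'}. \tag{5}$$

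When $\kappa=1$ we set $\sigma^2=1/(p-1)$.

**Theorem 1.** *For every $p>2$, every $\mu$ and every $k\ge1$,*

$$\frac{r^{-k}}{\sqrt{12k+1}}\le\Lambda_k\le r^{-k}.$$

*Furthermore, $r=\sigma$ if $\chi\ge1$, and $\sigma<r<1$ if $\chi<1$.*

Appendix A contains the proof. The two regimes reflect the two branches of $m$. The worst function of one position has constant modulus when $\chi\ge1$. When $\chi<1$ it is real, changes sign, and is larger in modulus on the rarest symbol.

### 3.2 Extracting the Polynomial Factor

Theorem 1 leaves a gap of order $\sqrt k$. The lower bound turns out to be correct everywhere except at the transition.

**Theorem 2.** *Let $p>2$ and $k\ge1$. If $\chi\ne1$, then*

$$\Lambda_k\asymp\Gamma_k\asymp r^{-k}k^{-1/2}.$$

*If $\chi=1$, then*

$$r^{-k}k^{-3/8}\lesssim\Lambda_k,\ \Gamma_k\lesssim r^{-k}k^{-3/8}\big(\ln(k+1)\big)^{1/8}.$$

We prove this in appendix B. The case $\kappa=1$ is a short consequence of [20, 10], and the substance of the theorem lies in $\kappa<1$.

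### 3.3 Removing the Dependence on the Alphabet

As the alphabet grows, $\sigma$ tends to zero while $r$ does not. Let $r_p$ be the largest $\rho\geq0$ such that

$$(1+\rho x)^p-p\rho x\le(x-1)^p+px\qquad\text{for all }x\ge2. \tag{6}$$

**Theorem 3.** *We have $r(p,\mu)\ge r_p$, and $r(p,\mu)\to r_p$ as $\alpha\to0$. The bound $\|P_k\|_{p\to p}\le r_p^{-k}$ holds on every product probability space, and no smaller base works for all such spaces. As $p\to\infty$, we have $1/r_p\sim2p/\ln p$.*

The proof is in appendix C.

## 4 Results and Discussion

### 4.1 Nucleotides and Amino Acids Fall in Different Regimes

For uniform $\mu$ we have $\kappa=1/(|\Sigma|-1)$. As $p$ grows from 2 to infinity, $\chi$ moves monotonically from $\kappa+2\sqrt\kappa$ to $1+2\kappa$. Alphabets with at most six symbols, including the nucleotides, therefore always have $\chi>1$. Every larger alphabet has exactly one critical exponent above 2. For the twenty amino acids it is approximately $24.8$, and for $p$ between 2 and this value the hypercontractive bound loses an exponential factor.

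The fourth moment can be solved explicitly. When $\chi<1$, appendix A shows that $\|1+rx\xi\|_4\le\|1-x\xi\|_4$ for all real $x$, with equality at some $x>x_c$. Here $\xi$ takes the values $1$ and $-\kappa$ with probabilities $\alpha$ and $\beta$. The difference of fourth powers is $x^2$ times a quadratic, whose discriminant must vanish. This gives

$$\Big(r+\frac1r-1\Big)^2=\frac{3(1-\kappa+\kappa^2)}{1+\kappa+\kappa^2}.$$

For amino acids, $1/r\approx2.186$ while $1/\sigma\approx2.364$. Thus any decomposition must leave to orders two and above at least a fifth of the $L^4$ norm of the canonical pairwise component, whatever the peptide length.

### 4.2 No Linear Rule Improves on the Canonical Decomposition

One might hope to avoid these losses by decomposing functions differently. Rudin's averaging argument [17] rules this out for linear methods.

**Theorem 4.** *Let $\mu$ be uniform. Suppose that for each $n$ a linear rule assigns to every $f$ a decomposition $L$, and that $\|f_{L[>k]}\|_p\le K\|f_{D[>k]}\|_p$ for all decompositions $D$ of $f$. Then $K\ge\Gamma_k$.*

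*Proof.* Take $n>k$. The operator $Uf=f_{L[>k]}$ has norm at most $K$. It vanishes on the span $V$ of the features of order at most $k$, and $I-U$ takes values in $V$. Identify $\Sigma$ with a cyclic group and average the conjugates of $U$ by translations of $\Sigma^n$. The average retains these three properties and is diagonal in the basis of characters. Since $V$ is spanned by characters, the average is $P_{>k}$. The claim follows from (3). ∎

## 5 Conclusion

We have extended the parsimony theorem for canonical decompositions from the variance to every moment $1<p<\infty$, with the exact exponential rate and the exact power of the order. Two questions remain. In the critical case we have not decided whether the factor $(\ln k)^{1/8}$ is needed. Also, although the upper bounds hold at every sequence length, the lower bounds let the length grow with $k$. They do not determine the best constants for 9-mers.

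# Appendix

## A Proof of Theorem 1 (The exponential rate)

We allow complex valued functions. This does not change the $L^p\to L^p$ norm of a real operator, because $|w|^p$ is a constant multiple of $\int_0^{2\pi}|\mathrm{Re}(e^{i\theta}w)|^p\,d\theta$.

For $z\in\mathbb C$ let $T_z=\sum_kz^kP_k$. On one position $T_zf=Ef+z(f-Ef)$, and on $n$ positions $T_z$ is the tensor power of this operator. A contraction from $L^s$ to $L^p$ with $1\le s\le p$ remains a contraction under tensor powers, by Minkowski's integral inequality [1].

Mark one symbol of probability $\alpha$. Let $\xi$ equal $1$ on this symbol and $-\kappa$ elsewhere. Then

$$E\xi=0,\qquad E\xi^2=\kappa,\qquad E\xi^3=\kappa(1-\kappa),\qquad N(t)=\|1+t\xi\|_p^p.$$

For each $x\ge0$ there is an angle $\gamma$ such that

$$m(x)=\|1+xe^{i\gamma}\xi\|_p^p. \tag{7}$$

If $x\le x_c$, take $\cos\gamma=-x/x_c$, which makes the modulus constant. Otherwise take $\gamma=\pi$.

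Suppose $\kappa<1$. By Jensen's inequality, the second formula for $m$ is at least the first for all $x>1$, with equality only at $x_c$. They therefore agree to first order at $x_c$. Hence $m$ is continuously differentiable, and $m(x)\ge(1+\kappa x^2)^{p/2}$ with strict inequality for $x>x_c$.

When $\kappa=1$, Bonami's inequality [3] states that $N(\sigma x)\le(1+x^2)^{p/2}$. Letting $t\to0$ in (4) then gives $r=\sigma$. The first lemma treats the other cases. The constant in its first part is due to Oleszkiewicz [15], but we need a quantitative form.

**Lemma 1.** *Suppose $\kappa<1$.*

*(i) There is $x_*\in(0,1/(\sigma\kappa))$ with $N(\sigma x_*)=(1+\kappa x_*^2)^{p/2}$ such that*

$$(1+\kappa x^2)^{p/2}-N(\sigma x)\gtrsim x^2(x-x_*)^2\qquad\text{for }0\le x\le1/(\sigma\kappa).$$

*The numbers $x_c-x_*$ and $\chi-1$ have the same sign.*

*(ii) We have $\sigma\le r<(p-1)^{-1/2}$, and $r=\sigma$ exactly when $\chi\ge1$.*

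*(iii) If $\chi<1$, then $N(rx)<m(x)$ for $0<x\le\min(x_c,1/(r\kappa))$.*

*Proof.* For $0<\rho<1$ and $0\le x\le1/(\rho\kappa)$, put

$$g_\rho(x)=\tfrac1p\ln N(\rho x)-\tfrac12\ln(1+\kappa x^2).$$

At the right endpoint, $g_\rho'$ has the sign of $\rho-1/\rho$ and is negative. Elsewhere, substitute $R=(1+\rho x)/(1-\rho\kappa x)$, so that $\rho x=(R-1)/(1+\kappa R)$. Differentiation gives

$$N(\rho x)(1+\kappa x^2)\,g_\rho'(x)=\frac{\alpha(1-\rho\kappa x)^{p-1}}{\rho(1+\kappa R)}\,Z(R),$$

$$Z(R)=\rho^2(R^{p-1}-1)(1+\kappa R)-(R-1)(\kappa R^{p-1}+1).$$

The function $Z$ is a nonzero combination of $R^p$, $R^{p-1}$, $R$ and $1$. By Descartes' rule for real exponents, it has at most three positive zeros counted with multiplicity. One is $R=1$.

Suppose $g_\rho(x_1)=g_\rho'(x_1)=0$ at an interior point $x_1$. Rolle's theorem gives a third critical point between $0$ and $x_1$. The three zeros of $g_\rho'$ are then simple, and there are no others. Its signs on the successive intervals are negative, positive and negative. Consequently

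$$g_\rho(x)\le-c\,x^2(x-x_1)^2 \tag{8}$$

on the whole interval, for some $c>0$.

For (i), take $\rho=\sigma$ and let $x_*$ correspond to $R=\kappa^{-2/p}$. Here $R^{p-1}=1/(\kappa^2R)$, and (5) reads $\sigma^2=\kappa(R-1)/(1-\kappa^2R)$. Substitution gives $Z(R)=0$ and

$$N(\sigma x_*)^{2/p}=\frac{R(1+\kappa)^2}{(1+\kappa R)^2}=1+\kappa x_*^2.$$

Thus (8) applies. The statement about signs follows from $1+\kappa x_c^2=(1+\kappa)^2/(1-\kappa)^2$ and $(1+\kappa R)/\sqrt R=\kappa^{1/p}+\kappa^{1/p'}$.

For (ii), part (i) gives $N(t)\le m(t/\sigma)$, so $r\ge\sigma$. Near zero,

$$N(t)=1+\tbinom p2\kappa t^2+\tbinom p3\kappa(1-\kappa)t^3+O(t^4),\qquad m(x)=1+\tfrac p2\kappa x^2+O(x^4).$$

The quotient in (4) thus tends to $(p-1)^{-1/2}$ from below as $t\to0$. Hence $r<(p-1)^{-1/2}$ and the infimum is attained. Equality $N(t)=m(t/\sigma)$ holds for some $t>0$ exactly when $x_*\le x_c$. This proves (ii).

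For (iii), suppose equality holds at $x_1$. Then $g_r\le0$ on $[0,x_1]$ and $g_r(x_1)=0$. So $g_r'(x_1)\ge0$, and $x_1$ is not the right endpoint. The nonnegative function $m(x)-N(rx)$ has an interior zero at $x_1$, which gives $g_r'(x_1)=0$. By (8), $g_r\le0$ everywhere. Evaluating at $\sigma x_*/r$ gives $r\le\sigma$, contradicting (ii). ∎

The next lemma is the central step. Majorizing by a tangent parabola goes back to Bennett [2]. When $x>x_c$, we first subtract a term that accounts for the excess of $\|f\|_p$ over $\|f\|_2$.

**Lemma 2.** *If $|z|=r$, then $\|T_zf\|_p\le\|f\|_p$ for all $f:\Sigma\to\mathbb C$. For every $\rho>r$, this fails for some $z$ with $|z|=\rho$.*

*Proof.* If $\rho>r$, choose $t$ with $N(t)>m(t/\rho)$. Let $f$ be the function in (7) with $x=t/\rho$, and let $z=\rho e^{-i\gamma}$. Then $T_zf=1+t\xi$, which proves the second statement.

*Normalization.* For the first statement, we may assume $f=a+h$ with $a\ge0$, $Eh=0$ and $h\ne0$. If a symbol $s$ has probability $\mu_s$, then Cauchy–Schwarz on the other symbols gives

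$$\|h\|_2^2\ge\frac{\mu_s}{1-\mu_s}|h(s)|^2\ge\kappa|h(s)|^2.$$

Let $\bar x=1/(r\kappa)$. If $\|h\|_2^2\le\kappa\bar x^2a^2$, scale $f$ so that $a=1$, and define $x\in(0,\bar x]$ by $\|h\|_2^2=\kappa x^2$. Otherwise, scale $f$ so that $\|f\|_2^2=1+\kappa\bar x^2$, and set $x=\bar x$. In both cases write

$$u=|T_zf|,\quad w=|f|,\quad v=\kappa x^2,\quad u_0=1-r\kappa x\ge0,\quad u_1=1+rx.$$

We claim that

$$Ew^2=1+v,\quad Eu^2\le1+r^2v,\quad u\le u_1,\quad u\le|1-z|+rw,\quad u_0(Eu-1)\ge0. \tag{9}$$

In the first case these follow from $T_zf=1+zh=(1-z)+zf$. In the second case $u_0=0$, $a<1$, and $\|h\|_2^2=\kappa\tilde x^2$ with $\tilde x>x$. Then $Eu^2=1+v-(1-r^2)\kappa\tilde x^2\le 1+r^2v$. Cauchy–Schwarz gives $a+\kappa x\tilde x\le1+\kappa x^2$, so $1-a\ge(\tilde x-x)/r\ge r(\tilde x-x)$. Hence $u\le a+r\tilde x\le u_1$. Finally, $T_zf=(1-z)a+zf$ gives the fourth relation.

*Tangent parabolas.* For $t\ge0$, Taylor's formula reads

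$$t^p=u_0^p+pu_0^{p-1}(t-u_0)+A(t)(t-u_0)^2,$$

$$A(t)=p(p-1)\int_0^1(1-\lambda)\big(u_0+\lambda(t-u_0)\big)^{p-2}d\lambda,$$

and $A$ is increasing. Given $K\ge A(u_0)$, let $Q(t)=u_0^p+pu_0^{p-1}(t-u_0)+K(t-u_0)^2$. The coefficient of $t$ in $Q$ is $-b$, where $b=u_0(2K-pu_0^{p-2})\ge p(p-2)u_0^{p-1}$. By (9),

$$EQ(u)\le Q(1)+Kr^2v-b(Eu-1),\qquad b(Eu-1)\ge0. \tag{10}$$

First take $K=A(u_1)$. Then $Q(1)+Kr^2v=EQ(1+rx\xi)=N(rx)$, so

$$Eu^p\le N(rx)-b(Eu-1)-E\big[(A(u_1)-A(u))(u-u_0)^2\big]\le N(rx). \tag{11}$$

If $x\le x_c$ we are done, since $N(rx)\le m(x)=\|f\|_2^p\le\|f\|_p^p$.

*The case $x>x_c$.* Put $y=\kappa x$ and $\tau=1+y$, so that $x>y+2$. Let $\ell$ be the tangent line to $t^{p/2}$ at $\tau^2$. Define a nondecreasing function $W$ on $\mathbb R$ by $W(t)=t^p-\ell(t^2)$ for $t\ge\tau$, and $W(t)=0$ otherwise. Set

$$F(t)=t^p-W\Big(\frac{t-1}{r}-1\Big).$$

Now let $K$ be the maximum over $[0,u_1]$ of

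$$\frac{F(t)-u_0^p-pu_0^{p-1}(t-u_0)}{(t-u_0)^2}.$$

For $t\le1+r(y+2)$ this quotient is $A(t)$. Hence $K\ge A(u_0)$, and the maximum is attained at a point $1+rs$ with $y+2\le s\le x$. The corresponding parabola satisfies $Q\ge F$ on $[0,u_1]$, with equality at $1-ry$ and $1+rs$.

Consider the affine function

$$\Delta(\lambda)=\ell(1+\lambda)-Q(1)-Kr^2\lambda.$$

We have $\Delta(0)\le0$, because $\ell(1)\le1=F(1)\le Q(1)$. Let $X$ be the mean zero variable with values $s$ and $-y$, so that $EX^2=sy$. Then

$$Q(1)+Kr^2sy=EQ(1+rX)=E(1+rX)^p-EW(X-1),$$

$$\ell(1+sy)=E\ell\big((1-X)^2\big)=E|1-X|^p-EW(X-1).$$

Subtracting gives

$$\Delta(sy)=\frac{sy}{s+y}\left[J(y)-\frac{(1+rs)^p-(s-1)^p}{s}\right],\qquad J(y)=\frac{(1+y)^p-(1-ry)^p}{y}.$$

The numerator of $J$ is convex on $[0,1/r]$ and vanishes at zero, so $J$ is increasing. In particular $J(y)\ge J(\kappa s)$. Also $s\ge\kappa s+2$, so $s\ge x_c$. The inequality $N(rs)\le m(s)$ then says exactly that the bracket is nonnegative with $J(\kappa s)$ in place of $J(y)$. Thus $\Delta(sy)\ge0$.

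Since $\Delta$ is affine and $v=xy\ge sy>0$, we conclude that $\Delta(v)\ge0$. Put $\eta=(1+r-|1-z|)/r\ge0$. By (9), $(u-1)/r-1\le w-\eta$. Using (10) and $W(w)\le w^p-\ell(w^2)$, we obtain

$$Eu^p\le\ell(1+v)+EW(w-\eta)\le Ew^p-E\big[W(w)-W(w-\eta)\big]. \tag{12}$$

The last expectation is nonnegative, which finishes the proof. ∎

We can now prove the theorem. The comparison of $r$ with $\sigma$ has already been established. By Lemma 2, $T_z$ is an $L^p$ contraction on $\Sigma^n$ whenever $|z|=r$. Cauchy's formula

$$P_k=\frac1{2\pi i}\oint T_z\,z^{-k-1}dz \tag{13}$$

then gives $\Lambda_k\le r^{-k}$.

For the lower bound, fix $r<\rho<1$. By Lemma 2 and duality, there are $f,g$ on $\Sigma$ with $\|f\|_p=\|g\|_{p'}=1$ such that $|a|+\rho|b|>1$, where now $a=Ef\,Eg$ and $b=E[fg]-a$. Since $|a|\le1$ and $|a+b|\le1$, neither $a$ nor $b$ vanishes. Put $\omega=\rho|b|/(|a|+\rho|b|)$ and $n=\lfloor k/\omega\rfloor$. Then

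$$\Lambda_k\ge\big|E[g^{\otimes n}P_kf^{\otimes n}]\big|=\binom nk|a|^{n-k}|b|^k\ge\rho^{-k}\binom nk\omega^k(1-\omega)^{n-k}.$$

The binomial distribution with parameters $n,\omega$ has mode $k$ and variance at most $k$. Call its largest probability $M$. Adding an independent uniform variable on $[0,1]$ gives a density bounded by $M$, and any such density has variance at least $1/(12M^2)$. Therefore

$$\binom nk\omega^k(1-\omega)^{n-k}\ge(12k+1)^{-1/2}. \tag{14}$$

Letting $\rho$ decrease to $r$ completes the proof. ∎

## B Proof of Theorem 2 (The polynomial factor)

We enlarge the contour in (13) in every direction where Lemma 2 has slack. For $f=a+h$ normalized as in that lemma, define

$$\delta_p(\theta)=\|f\|_p^p-\|T_{re^{i\theta}}f\|_p^p,\qquad \delta_2(\theta)=\|f\|_2^p-\|T_{re^{i\theta}}f\|_p^p.$$

Normalized functions are uniformly bounded and satisfy $\|h\|_2\asymp x$. Every symbol has probability at least $\alpha$, so a bound on the mean of a nonnegative function gives a pointwise bound of the same order.

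**Lemma 3.** *Suppose $\kappa<1$ and $\chi\ge1$. Then $\delta_2(\theta)\ge0$. There is $c_0>0$ such that if $\delta_2(\theta)\le c_0x^2$, then $a=1$, $x\asymp1$, and each value of $e^{i\theta}h$ lies within $O(\sqrt{\delta_2(\theta)})$ of $x_*$ or $-\kappa x_*$. Both possibilities occur.*

*Proof.* Here $r=\sigma$. By (11) and Lemma 1(i), $\delta_2(\theta)\gtrsim x^2(x-x_*)^2$. If $c_0$ is small, then $x$ is close to $x_*<\bar x$. It follows that $a=1$, and that $u_0$, $b$ and $u_1-u_0$ are bounded below. Write $\varepsilon^2=\delta_2(\theta)$ and $z=\sigma e^{i\theta}$, so that $|x-x_*|\lesssim\varepsilon$.

Both terms subtracted in (11) are at most $\varepsilon^2$. The first gives $E[u-\mathrm{Re}\,T_zf]\lesssim\varepsilon^2$, and therefore

$$|T_zf-u|^2=2u(u-\mathrm{Re}\,T_zf)\lesssim\varepsilon^2.$$

Since $A'$ is bounded below on $(0,u_1]$, the second gives $(u_1-u)(u-u_0)^2\lesssim\varepsilon^2$. Each value of $T_zf=1+\sigma e^{i\theta}h$ is thus within $O(\varepsilon)$ of $u_0$ or $u_1$. For small $c_0$ both must occur, because $Eh=0$. ∎

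Define

$$d(\theta)=\begin{cases}1+\cos\theta,&\chi<1,\\ (\cos\theta+x_*/x_c)^2,&\chi\ge1\text{ and }\kappa<1,\\ \cos^2\theta,&\kappa=1.\end{cases}$$

**Lemma 4.** *There is $c>0$ such that the following hold for every $n$ and every $z=|z|e^{i\theta}$.*

*(i) If $|z|\le re^{cd(\theta)}$, then $\|T_z\|_{p\to p}\le1$.*

*(ii) If $\chi=1$ and $|z|\le\sigma^2e^{c\sin^2\theta}$, then $\|T_z\|_{p'\to p}\le1$.*

*Proof.* It suffices to treat one position. The set of $z$ giving a contraction is convex and contains zero, so it also suffices to treat the outer boundary.

For $\kappa=1$, the theorem of Weissler and of Ivanisvili and Nazarov [20, 10] states that $T_z$ is an $L^p$ contraction exactly when

$$1-|z|^2\ge\frac{p-2}{\sqrt{p-1}}\,|\mathrm{Im}\,z|.$$

On $|z|=r$ the slack is $(1-r^2)(1-|\sin\theta|)\gtrsim\cos^2\theta$, which gives (i).

Now suppose $\kappa<1$. The function $\lambda\mapsto E|a+\lambda re^{i\theta}h|^p$ has zero derivative at $0$, and second derivative $O(x^2)$ on $[0,2]$. Hence, for $0\le\varepsilon\le1$,

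$$\|T_{(1+\varepsilon)re^{i\theta}}f\|_p^p\le\|T_{re^{i\theta}}f\|_p^p+O(\varepsilon x^2). \tag{15}$$

For (i) it is therefore enough to show $\delta_p(\theta)\gtrsim d(\theta)x^2$.

Suppose $\chi<1$. By (11), $\delta_p(\theta)\ge(1+\kappa x^2)^{p/2}-N(rx)$. By Lemma 1(ii), Lemma 1(iii) and continuity, this is $\gtrsim x^2$ whenever $x\le x_c+c_1$, for some $c_1>0$. For larger $x$,

$$Ew^2-\tau^2=\kappa(1-\kappa)x(x-x_c)\gtrsim1.$$

Some symbol therefore has $w\ge\tau+c_2$, for a constant $c_2>0$. The derivative of $W$ is bounded below on $[\tau+c_2/2,\infty)$, and $\eta\le2$. Thus (12) gives

$$\delta_p(\theta)\gtrsim\eta=\frac{2(1+\cos\theta)}{1+r+|1-re^{i\theta}|}\gtrsim d(\theta)x^2.$$

Suppose $\chi\ge1$. Since $\delta_p\ge\delta_2$, we may assume $\delta_2(\theta)\le c_0x^2$. By Lemma 3, two values of $w^2$ differ, up to an error $O(\sqrt{\delta_2(\theta)})$, by

$$|1+e^{-i\theta}x_*|^2-|1-e^{-i\theta}\kappa x_*|^2=2x_*(1+\kappa)(\cos\theta+x_*/x_c).$$

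On a bounded interval, $t^{p/2}$ exceeds its tangent at $1+v$ by at least a constant times $(t-1-v)^2$. Hence

$$\delta_p(\theta)-\delta_2(\theta)=Ew^p-(Ew^2)^{p/2}\gtrsim(\max w^2-\min w^2)^2.$$

Together these give $d(\theta)\lesssim\delta_p(\theta)$, which proves (i).

For (ii), we first show that $\delta_2(0)+\delta_2(\theta)\gtrsim x^2\sin^2\theta$. This is clear if either term exceeds $c_0x^2$. Otherwise, Lemma 3 places the values of both $h$ and $e^{i\theta}h$ within $O(\sqrt{\delta_2(0)+\delta_2(\theta)})$ of the nonzero reals $x_*$ and $-\kappa x_*$. This bounds $|\sin\theta|$ as required.

Let $\zeta=\sigma e^{c\sin^2\theta+i\theta}$ with $c$ small. By (15), $\|T_\zeta f\|_p^p+\|T_\sigma f\|_p^p\le2\|f\|_2^p$. The inequality of arithmetic and geometric means gives

$$\|T_\zeta f\|_p\|T_\sigma f\|_p\le\|f\|_2^2,$$

and by homogeneity this holds for all $f$. For $f=T_\sigma g$ we have $\|f\|_2^2=E[\bar g\,T_\sigma f]\le\|g\|_{p'}\|T_\sigma f\|_p$. Therefore $\|T_{\sigma\zeta}g\|_p\le\|g\|_{p'}$. ∎

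If $\chi\ne1$, then $d$ has finitely many zeros on the circle, each of order two. Taking the contour $z=re^{cd(\theta)+i\theta}$ in (13) gives

$$\Lambda_k\lesssim r^{-k}\int_0^{2\pi}e^{-ckd(\theta)}d\theta\lesssim r^{-k}k^{-1/2}.$$

This matches the lower bound of Theorem 1.

If $\chi=1$, then $r=\sigma$ and $x_*=x_c$, so $d(\theta)\asymp(\theta-\pi)^4$ on $[0,2\pi]$. The next two lemmas treat this case. By Theorem 1, we may assume in both that $k$ is large.

**Lemma 5.** *If $\chi=1$, then $\Lambda_k\lesssim\sigma^{-k}k^{-3/8}(\ln(k+1))^{1/8}$.*

*Proof.* Integrating (13) over the contour of Lemma 4(ii) gives $\|P_j\|_{p'\to p}\lesssim\sigma^{-2j}(j+1)^{-1/2}$. Since $\|P_jg\|_2^2=E[\bar gP_jg]$, we get

$$\|P_jg\|_2\lesssim\sigma^{-j}(j+1)^{-1/4}\|g\|_{p'}.$$

Let $\|f\|_p=\|g\|_{p'}=1$ on $\Sigma^n$, and put $H(\zeta)=E[g\,T_{\sigma\zeta}f]=\sum_ja_j\zeta^j$. Our task is to bound $a_k=\sigma^kE[gP_kf]$. We have $|a_j|\lesssim(j+1)^{-1/4}\|P_jf\|_2$ and $\sum_j\|P_jf\|_2^2\le1$. With $\rho=1-1/k$, Parseval's identity gives

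$$\int_0^{2\pi}|H'(\rho e^{i\theta})|^2d\theta\lesssim\sup_{j\ge1}j^{3/2}\rho^{2j-2}\lesssim k^{3/2}. \tag{16}$$

By Lemma 4(i), after decreasing $c$, we have $|H(\zeta)|\le1$ whenever $|\zeta|\le e^{c(\theta-\pi)^4}$, where $\theta=\arg\zeta\in[0,2\pi]$.

Put $\varepsilon=(\ln k/(ck))^{1/4}$. We integrate $H(\zeta)\zeta^{-k-1}$ over the contour formed by the arc $|\theta-\pi|\le\varepsilon$ of radius $\rho$, the complementary arc of radius $e^{c\varepsilon^4}$, and the two radial segments joining them. The outer arc contributes $O(e^{-ck\varepsilon^4})=O(1/k)$. Each segment contributes at most $\int_\rho^\infty t^{-k-1}dt=O(1/k)$.

On the inner arc, integration by parts leaves boundary terms of size $O(1/k)$, together with $k^{-1}\int H'(\zeta)\zeta^{-k}d\zeta$. By Cauchy–Schwarz and (16), this last term is $O(\varepsilon^{1/2}k^{-1/4})$. Hence $|a_k|\lesssim k^{-3/8}(\ln k)^{1/8}$. ∎

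The lower bound uses a classical method for estimating absolutely convergent Fourier series [11]. It relies on van der Corput's lemma [19, Chapter VIII]: if $\phi$ is real and smooth with $|\phi''|\ge\lambda$ on an interval, then the integral of $e^{i\phi}$ over that interval has modulus at most $8\lambda^{-1/2}$.

**Lemma 6.** *If $\chi=1$, then $\Lambda_k\gtrsim\sigma^{-k}k^{-3/8}$.*

*Proof.* Let $v=\kappa x_*^2$ and $\varphi=(1+x_*\xi)/\sqrt{1+v}$. Then $\|\varphi\|_2=\|T_\sigma\varphi\|_p=1$. Choose a real $g$ with $\|g\|_{p'}=1$ and $E[gT_\sigma\varphi]=1$. The dual of the inequality $\delta_2(0)\ge0$ gives $\|T_\sigma g\|_2\le1$. Since $E[\varphi T_\sigma g]=1$, we must have $T_\sigma g=\varphi$. For every $n$ it follows that

$$\Lambda_k\ge\|P_kg^{\otimes n}\|_{p'}\ge\sigma^{-k}\|P_k\varphi^{\otimes n}\|_1. \tag{17}$$

Put $\omega_0=v/(1+v)$. Because $x_*=x_c$, we have $\omega_0=4\alpha\beta<1$. Take $n=\lfloor k/\omega_0\rfloor$, so that $n-k\asymp k$. Let $Y$ count the positions carrying the marked symbol. By (1),

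$$B(s):=E\big[e^{isY}P_k\varphi^{\otimes n}\big]=\binom nk\frac{(\beta+\alpha e^{is})^{n-k}\big(\alpha x_*(e^{is}-1)\big)^k}{(1+v)^{n/2}}.$$

Writing $M(\omega)=\binom nk\omega^k(1-\omega)^{n-k}$, this gives

$$|B(s)|^2=M(\omega_0)\,M\big(\omega_0\sin^2(s/2)\big).$$

Let $\mathcal I=[\pi+k^{-1/4},\pi+2k^{-1/4}]$. On $\mathcal I$, the two arguments of $M$ differ by $O(k^{-1/2})$. The function $\ln M$ has derivative $O(1)$ at $\omega_0$, and second derivative $O(k)$ nearby. With (14), this shows that $|B|\gtrsim k^{-1/2}$ on $\mathcal I$.

Let $\phi$ be a smooth argument of $B$ on $\mathcal I$. The argument of $e^{is}-1$ is affine in $s$, so

$$|\phi''(s)|=(n-k)\frac{\kappa(1-\kappa^2)|\sin s|}{(1+\kappa^2+2\kappa\cos s)^2}\gtrsim k^{3/4}.$$

By van der Corput's lemma, the function $f=\int_{\mathcal I}e^{i(sY-\phi(s))}ds$ satisfies $\|f\|_\infty\lesssim k^{-3/8}$. On the other hand,

$$E\big[fP_k\varphi^{\otimes n}\big]=\int_{\mathcal I}|B(s)|\,ds\gtrsim k^{-3/4}.$$

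Thus $\|P_k\varphi^{\otimes n}\|_1\gtrsim k^{-3/8}$, and (17) gives the claim. ∎

It remains to transfer these estimates to $\Gamma_k$. Adding one position gives $P_{>k}(f\otimes\xi)=(P_{>k-1}f)\otimes\xi$, so $\Gamma_{k-1}\le\Gamma_k$. Since $P_k=P_{>k-1}-P_{>k}$ and $P_{>k}=I-\sum_{j\le k}P_j$,

$$\tfrac12\Lambda_k\le\Gamma_k\le2+\sum_{j=1}^k\Lambda_j.$$

As $r<1$, the sum of our upper bounds for $\Lambda_j$ is at most a constant times its last term. This completes the proof of Theorem 2. ∎

## C Proof of Theorem 3 (The optimal base over all alphabets)

We compare Taylor remainders pointwise, as is done for real negative noise parameters in [14, Chapter 10]. For $h\in\mathbb C$, let

$$\psi(h)=|1+h|^p-1-p\,\mathrm{Re}\,h=G(|1+h|^2)+\tfrac p2|h|^2,\qquad G(t)=t^{p/2}-1-\tfrac p2(t-1).$$

The function $G$ is convex, nonnegative, and increasing on $[1,\infty)$. On the real line $\psi''(t)=p(p-1)|1+t|^{p-2}$. Hence $\psi(-t)\le\psi(t)$, and $\psi(t)/t^2$ is increasing, for $t>0$. If $|h|=x$, these facts give

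$$\tfrac p2x^2\le\psi(h)\le\psi(x),\qquad\text{and}\qquad\psi(h)\ge\psi(-x)\ \text{ when }x\ge2.$$

Condition (6) says that $\psi(r_px)\le\psi(-x)$ for $x\ge2$. Letting $x\to\infty$ shows $r_p\le1$. Since $\psi(-2)=2p$, the monotonicity of $\psi(t)/t^2$ gives $\psi(r_px)\le px^2/2$ for $x\le2$. Therefore $\psi(zh)\le\psi(h)$ for all $h$ whenever $|z|=r_p$.

Integrating over a mean zero variable $h$ on any probability space gives $\|1+zh\|_p\le\|1+h\|_p$. Together with $r_p\le1$, which handles functions of mean zero, this shows that $T_z$ is a contraction. Equation (13) then gives $\|P_k\|_{p\to p}\le r_p^{-k}$, and the second statement of Lemma 2 gives $r(p,\mu)\ge r_p$.

Conversely, let $\rho>r_p$. By continuity, some $x>2$ has $\psi(\rho x)>\psi(-x)$. For small $\alpha$ we have $x>x_c$ and $\rho x\le1/\kappa$, and

$$N(\rho x)-m(x)=\alpha\big(\psi(\rho x)-\psi(-x)\big)+\beta\big(\psi(-\rho\kappa x)-\psi(\kappa x)\big).$$

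With $p$, $\rho$ and $x$ fixed, the second term is $O(\alpha^2)$. The sum is thus positive for small $\alpha$, so $r(p,\mu)<\rho$. This proves the convergence. The lower bound of Theorem 1 then excludes any base smaller than $1/r_p$.

For the asymptotics, put $x=2$ in (6) to obtain $(1+2r_p)^p\le1+4p$. In the other direction, take $\rho=(p^{1/p}-1)/(p^{1/p}+1)$. If $2\le x\le1+p^{1/p}$, then $(1+\rho x)^p\le p$. For larger $x$ we have $1+\rho x\le x-1$. So (6) holds for this $\rho$, and

$$\frac{p^{1/p}-1}{p^{1/p}+1}\le r_p\le\frac{(1+4p)^{1/p}-1}{2}.$$

Both sides are asymptotic to $(\ln p)/(2p)$. ∎
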